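# Equilibrium in the Code Length Game via an Explicit Code

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a model on a countable alphabet with finite maximum entropy, Harremoës and Topsøe characterized when maximum entropy equals minimum risk in the *Code Length Game*. The usual proofs obtain the optimal code from a convergence argument or from a minimax theorem. Here the code is written down, one letter at a time. Kraft's inequality can be read off the formula, and optimality follows from Gibbs' inequality and a finite mixture. This proves the full equilibrium theorem without compactness, completeness, semi-continuity, Pinsker's inequality or separation of convex sets. Short proofs are also given for the basic properties of models in equilibrium and, among distributions of finite entropy, for the characterization of those with potential entropy loss.

**Keywords:** Maximum entropy, minimum risk, Code Length Game, maximum entropy attractor, entropy loss.

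## 1 The equilibrium theorem – overview and an example

Nature picks a distribution from a model $\mathcal P$, an observer picks a code, and the observer pays the average code length. Nature can force a cost arbitrarily close to $h=\sup_{P\in\mathcal P}H(P)$. Suppose that $h$ is finite. Can the observer keep the cost down to $h$? This game is due to Topsøe [9]. The central theorem of Harremoës and Topsøe [6, Theorem 6.1] says that the answer is yes exactly when no mixture of distributions in $\mathcal P$ has entropy above $h$. It also gives an equivalent condition in terms of codes.

If the model is convex and contains a distribution of entropy $h$, the observer can use the code adapted to that distribution. The difficulty is that there may be no such distribution. For an example, let $p_i$ be proportional to $(i+1)^{-1}\log^{-3}(i+1)$ for $i\ge1$, regard $-\log p_i$ as an energy, and consider all distributions with mean energy at most $\lambda$, where $\lambda>H(P)$. Their entropies have supremum $\lambda$, which is not attained, cf. Section 5.

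There are two established ways around this. The one taken in [6] builds on Csiszár [1] and Topsøe [9]. A sequence with entropies tending to $h$ is shown to be a Cauchy sequence, by an identity for mixtures and Pinsker's inequality. Completeness provides a limit. The sequence is then perturbed at a suitable rate, and semi-continuity of divergence shows that the limit gives an optimal code. Another implication of the theorem is handled by compactness of the space of codes and a lemma on minimum risk codes.

The second way is to verify the topological hypotheses of a general minimax theorem, such as that of Fan [2], cf. Grünwald and Dawid [3] and Harremoës [5] for related games. The work is then done inside the minimax theorem.

We shall instead give the answer by a formula. For a model in equilibrium, the optimal code has lengths $-\log p_i^*$, where

$$p_i^*=\inf_{Q\in\mathcal P,\ t>0}\Big(q_i+\frac1t\Big)\,e^{\,t(h-H(Q))}. \tag{1.1}$$

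Thus each $Q$ in the model supplies an upper estimate of $p_i^*$, with a penalty for its lack of entropy. Different letters may use different distributions $Q$, since these are mixed together in the proof. For this reason no convergent sequence has to be found.

Testing a nearly optimal distribution by mixing it with another one is an idea taken from [1], [9] and [6]. Here the other one is a point mass, which need not belong to the model. The letterwise extremum resembles the one-step extension in the proof of the Hahn–Banach theorem. We know of no earlier occurrence of (1.1) or of the proof based on it.

Section 2 fixes the definitions, and Section 3 contains the new argument. Section 4 deduces Theorems 6.1 and 6.2 of [6]. Section 5 treats the other principal result of that paper, its Theorem 8.4 on entropy loss. No result of [6] is assumed.

## 2 Preliminaries on codes and the game

The alphabet $\mathbb A$ is finite or countably infinite. Probability distributions $P,Q,\dots$ on $\mathbb A$ have point masses $p_i,q_i,\dots$, and $\delta_i$ is the unit mass at $i$. Logarithms are natural and $0\cdot\infty=0$.

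A *general code* is a map $\kappa:\mathbb A\to[0,\infty]$ satisfying Kraft's inequality $\sum_ie^{-\kappa_i}\le1$. If equality holds, we call it a *code* (a compact code in [6]). The code *adapted* to $P$ is $\kappa_i=-\log p_i$. With $m_i=e^{-\kappa_i}$, put

$$\langle\kappa,P\rangle=\sum_ip_i\kappa_i,\qquad H(P)=-\sum_ip_i\log p_i,\qquad D(P\|\kappa)=\sum_ip_i\log\frac{p_i}{m_i}.$$

We also write $D(P\|Q)$ when $\kappa$ is adapted to $Q$. Since $p\log(p/m)\ge p-m$, with equality only for $p=m$, we have $D(P\|\kappa)\ge0$, with equality only when $\kappa$ is adapted to $P$. Termwise addition gives the *linking identity*

$$\langle\kappa,P\rangle=H(P)+D(P\|\kappa), \tag{2.2}$$

and hence *Gibbs' inequality*

$$\langle\kappa,P\rangle\ge H(P),\quad\text{with equality if $\kappa$ is adapted to $P$.} \tag{2.3}$$

A *model* is a non-empty set $\mathcal P$ of distributions, and $\operatorname{co}\mathcal P$ is the set of their finite mixtures. *Maximum entropy*, *risk* and *minimum risk* are

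$$H_{\max}(\mathcal P)=\sup_{P\in\mathcal P}H(P),\qquad R(\kappa|\mathcal P)=\sup_{P\in\mathcal P}\langle\kappa,P\rangle,\qquad R_{\min}(\mathcal P)=\inf_\kappa R(\kappa|\mathcal P).$$

The infimum runs over all general codes, and one attaining it is an *$R_{\min}$-code*. For $M\in\operatorname{co}\mathcal P$ we have $H(M)\le\langle\kappa,M\rangle\le R(\kappa|\mathcal P)$, so

$$H_{\max}(\mathcal P)\le H_{\max}(\operatorname{co}\mathcal P)\le R_{\min}(\mathcal P). \tag{2.4}$$

The model is in *equilibrium* if $H_{\max}(\mathcal P)=R_{\min}(\mathcal P)<\infty$.

Write $P_n\xrightarrow{D}P$ if $D(P_n\|P)\to0$. Call $P$ *essentially consistent* if this holds for some sequence in $\mathcal P$. The code $\kappa$ adapted to such a $P$ has *localized risk*

$$R_{\rm loc}(\kappa|\mathcal P)=\sup\Big\{\limsup_n\,\langle\kappa,P_n\rangle\ :\ P_n\in\mathcal P,\ P_n\xrightarrow{D}P\Big\}.$$

Directly from this definition and (2.2),

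$$R_{\rm loc}(\kappa|\mathcal P)\le R(\kappa|\mathcal P)\qquad\text{and}\qquad R_{\rm loc}(\kappa|\mathcal P)\le H_{\max}(\mathcal P). \tag{2.5}$$

A sequence $(P_n)$ in $\mathcal P$ is *asymptotically optimal* if $H(P_n)\to H_{\max}(\mathcal P)$. An *$H_{\max}$-attractor* is a distribution $P$ such that $P_n\xrightarrow{D}P$ for every such sequence.

## 3 The optimal code, letter by letter

We first bound the length that a code assigns to a single letter.

**Lemma 3.1.** *For every general code $\rho$, distribution $Q$, letter $i$ and $t>0$,*

$$tH(Q)-\log\Big(q_i+\frac1t\Big)\le\rho_i+t\langle\rho,Q\rangle .$$

*Proof.* Let $\sigma$ be adapted to $S=(\delta_i+tQ)/(1+t)$. By (2.3), $\langle\rho,S\rangle\ge\langle\sigma,S\rangle$. Multiplying by $1+t$ and using (2.3) again,

$$\rho_i+t\langle\rho,Q\rangle\ \ge\ \sigma_i+t\langle\sigma,Q\rangle\ \ge\ \sigma_i+tH(Q).$$

Finally, $\sigma_i=-\log s_i$ and $s_i\le q_i+1/t$. □

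**Theorem 3.2 (the explicit code).** *Assume that $H_{\max}(\mathcal P)=H_{\max}(\operatorname{co}\mathcal P)=h<\infty$. Let $\kappa_i^*=-\log p_i^*$ with $p_i^*$ from (1.1), that is,*

$$\kappa_i^*=\sup_{Q\in\mathcal P,\ t>0}\Big[\,tH(Q)-\log\Big(q_i+\frac1t\Big)-th\,\Big]. \tag{3.6}$$

*Then $\kappa^*$ is a code and $R(\kappa^*|\mathcal P)=h$.*

*Proof.* For finite $B\subseteq\mathbb A$, $Q\in\mathcal P$ and $t>0$, (1.1) gives

$$\sum_{i\in B}p_i^*\le\Big(1+\frac{|B|}t\Big)e^{\,t(h-H(Q))}.$$

Take the infimum over $Q$ and then over $t$. The right side becomes $1$, so $\kappa^*$ is a general code.

Now let $P\in\mathcal P$, and let $B$ be a finite subset of its support. For each $i\in B$ choose any $Q_i\in\mathcal P$ and $t_i>0$, and let $\ell_i$ be the resulting value of the bracket in (3.6). Put

$$T=\sum_{i\in B}p_it_i,\qquad M=\frac1{1+T}\Big(P+\sum_{i\in B}p_it_iQ_i\Big)\in\operatorname{co}\mathcal P.$$

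With $\rho$ adapted to $M$, Lemma 3.1 and $\rho\ge0$ give

$$\sum_{i\in B}p_i\ell_i\ \le\ \langle\rho,P\rangle+\sum_{i\in B}p_it_i\langle\rho,Q_i\rangle-Th\ =\ (1+T)H(M)-Th\ \le\ h.$$

The pairs $(Q_i,t_i)$ were chosen independently, so $\sum_{i\in B}p_i\kappa_i^*\le h$. As $B$ and $P$ were arbitrary, $R(\kappa^*|\mathcal P)\le h$, and equality holds by (2.4).

Since the risk is finite, $s=\sum_ip_i^*$ lies in $(0,1]$. The code $\kappa^*+\log s$ has risk $h+\log s$, so (2.4) forces $s=1$. □

## 4 Models in equilibrium

The main theorem of [6] now follows.

**Theorem 4.1 (the equilibrium theorem).** *For a model with $H_{\max}(\mathcal P)<\infty$, the following are equivalent:*

(i) *$\mathcal P$ is in equilibrium;*

(ii) *$H_{\max}(\operatorname{co}\mathcal P)=H_{\max}(\mathcal P)$;*

(iii) *some code $\kappa$ adapted to an essentially consistent distribution satisfies $R(\kappa|\mathcal P)=R_{\rm loc}(\kappa|\mathcal P)$.*

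*Proof.* Put $h=H_{\max}(\mathcal P)$.

(i) ⇒ (ii): This follows from (2.4).

(ii) ⇒ (iii): Take $\kappa^*$ from Theorem 3.2. It is adapted to the distribution $P^*=(p_i^*)$. For any asymptotically optimal sequence $(P_n)$, (2.2) gives

$$H(P_n)+D(P_n\|P^*)=\langle\kappa^*,P_n\rangle\le h. \tag{4.7}$$

Hence $P_n\xrightarrow{D}P^*$ and $\langle\kappa^*,P_n\rangle\to h$. So $P^*$ is essentially consistent and $R_{\rm loc}(\kappa^*|\mathcal P)\ge h=R(\kappa^*|\mathcal P)$. Equality holds by (2.5).

(iii) ⇒ (i): By (2.5), $R_{\min}(\mathcal P)\le R(\kappa|\mathcal P)=R_{\rm loc}(\kappa|\mathcal P)\le h$. Now use (2.4). □

*Remark.* In [6], localized risk is defined on the sequential closure of $\mathcal P$ in the information topology, as above, while (iii) is written with the symbol $\overline{\mathcal P}^D$. If this is read as the full closure, with an empty supremum equal to $0$, then (2.5) and the proof are unchanged.

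The companion result, [6, Theorem 6.2], needs in addition only the standard convergence theorems for series.

**Theorem 4.2 (the optimal pair).** *Let $\mathcal P$ be in equilibrium and put $h=H_{\max}(\mathcal P)$. Then $P^*$, given by (1.1), is the unique $H_{\max}$-attractor, and its adapted code $\kappa^*$ is the unique $R_{\min}$-code. Moreover,*

$$h+D(P^*\|\kappa)\le R(\kappa|\mathcal P) \tag{4.8}$$

*for every general code $\kappa$, and*

$$H(P)+D(P\|\kappa^*)\le h \tag{4.9}$$

*for every $P$ in the total variation closure of $\operatorname{co}\mathcal P$. This closure contains $P^*$.*

*Proof.* By Theorem 3.2, $\kappa^*$ is an $R_{\min}$-code, and by (4.7), $P^*$ is an attractor. The set $\{P:\langle\kappa^*,P\rangle\le h\}$ contains $\mathcal P$, is convex, and is closed by Fatou's lemma. This proves (4.9).

Let $(P_n)$ be asymptotically optimal. Insert $Q=P_n$ in (1.1), let $n\to\infty$ and then $t\to\infty$. This gives $p_i^*\le\liminf_np_{n,i}$. By dominated convergence,

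$$\sum_i|p_i^*-p_{n,i}|=2\sum_i(p_i^*-p_{n,i})^+\to0,$$

so $P^*$ lies in the closure. The $i$th term of $D(P\|\kappa)$ is lower semi-continuous in $p_i$ and is at least $-e^{-\kappa_i}$, a summable bound. Fatou's lemma and (2.2) therefore give

$$D(P^*\|\kappa)\le\liminf_nD(P_n\|\kappa)\le R(\kappa|\mathcal P)-h.$$

This proves (4.8). If $\kappa$ is an $R_{\min}$-code, the right side vanishes. If $\kappa$ is adapted to an attractor, the middle term vanishes. In both cases $\kappa=\kappa^*$. □

## 5 Loss of entropy

By (4.9), the attractor of a model in equilibrium satisfies $H(P^*)\le H_{\max}(\mathcal P)$. A distribution has *potential entropy loss* if it is the attractor of some model in equilibrium for which this inequality is strict.

For any distribution $P^*$ with adapted code $\kappa^*$, let $\Omega(t)$ be the number of letters with $\kappa_i^*\le t$. Then $\Omega(t)\le e^t$, and $P^*$ is called *hyperbolic* if $\limsup_{t\to\infty}t^{-1}\log\Omega(t)=1$.

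The next result is [6, Theorem 8.4], cf. also [7]. The proof below avoids the results on linear constraints and Dirichlet series used in [6], but its ingredients are known. The first half is essentially Shirokov's argument for continuity of entropy [8, Proposition 2]. The second half mixes in a uniform distribution, a standard device, cf. the proof of [8, Proposition 1a]. For the related continuity question, see also Harremoës [4].

**Theorem 5.1 (entropy loss).** *A distribution $P^*$ of finite entropy has potential entropy loss exactly when it is hyperbolic.*

*Proof.* Suppose that $P^*$ is not hyperbolic. Then $\Omega(t)\le Ce^{at}$ for all $t\ge0$, with some $C<\infty$ and $0<a<1$. For $a<\beta<1$,

$$Z(\beta):=\sum_ie^{-\beta\kappa_i^*}\le\sum_{n\ge1}\Omega(n)e^{-\beta(n-1)}<\infty .$$

Let $P^*$ be the attractor of a model in equilibrium with maximum entropy $h$. By Theorem 4.2, $\kappa^*$ has risk $h$. The code $\beta\kappa^*+\log Z(\beta)$ then has risk $\beta h+\log Z(\beta)$, which is at least $h$ by (2.4). Using $\log Z\le Z-1$, we get

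$$h\le\frac{Z(\beta)-1}{1-\beta}=\sum_{i:\,p_i^*>0}p_i^*\,\frac{e^{(1-\beta)\kappa_i^*}-1}{1-\beta}.$$

The sum is finite, and its terms decrease to $p_i^*\kappa_i^*$ as $\beta\uparrow1$. Hence $h\le H(P^*)$, and there is no loss.

Suppose that $P^*$ is hyperbolic. Fix $c>0$ and let

$$\mathcal P=\{P:\langle\kappa^*,P\rangle\le H(P^*)+c\}.$$

For $t>c$ with $\Omega(t)\ge1$, let $U_t$ be uniform on $\{i:\kappa_i^*\le t\}$, and put $P_t=(1-c/t)P^*+(c/t)U_t$. Since $\langle\kappa^*,U_t\rangle\le t$, we have $P_t\in\mathcal P$. Entropy is concave by (2.3), so

$$H(P_t)\ge\Big(1-\frac ct\Big)H(P^*)+c\,\frac{\log\Omega(t)}t .$$

Taking the upper limit gives $H_{\max}(\mathcal P)\ge H(P^*)+c\ge R(\kappa^*|\mathcal P)$. By (2.4), the model is in equilibrium, its maximum entropy is $H(P^*)+c$, and $\kappa^*$ is an $R_{\min}$-code. By Theorem 4.2 its attractor is $P^*$, and the entropy loss is $c$. □
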